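# The Price of a Constraint on Cluster Sizes in Graph Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask on which graph classes an upper bound on the cluster sizes can be imposed without changing the optimum of the graph clustering problem. It is proved that a hereditary class admits such a bound if and only if it omits a complete graph, the join of a star with an independent set, and the join of a path with an independent set. If the omitted graphs are built on $m$ vertices then the best bound is $2^{\Theta(m^2)}$. For the remaining classes we study the worst ratio of the two optima when the bound $p$ grows. Its limit is always an integer or infinity. The classes with one forbidden subgraph are classified according to the behavior of this ratio.

Keywords: *clustering, cluster editing, hereditary class, unavoidable subgraph, Turán number*

## INTRODUCTION

In graph clustering, the objects are the vertices of a graph, and an edge indicates that two objects are similar. A partition into clusters is charged for each edge between clusters and for each missing edge inside a cluster. Il'ev, Il'eva, and Navrotskaya [11] studied the version in which a cluster has at most $p$ vertices. They noticed that on triangle-free graphs this constraint does not change the optimum for any $p\ge2$. Here we ask how far this phenomenon extends: *on which classes of graphs is a constraint on cluster sizes free, and what does it cost on the others?*

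Section 1 states the question precisely and surveys the related results. In Section 2, the question is reduced to the graphs that cannot be divided without loss. Section 3 contains the main result: exactly three families of graphs prevent the constraint from being free. There we also give an algorithm that splits large clusters at no cost, and show that the resulting bound is essentially sharp. In Section 4, we find the limiting price of the constraint for every hereditary class and classify the classes with one forbidden subgraph.

## 1. STATEMENT OF THE QUESTION. A SURVEY OF KNOWN RESULTS

All graphs are finite and simple. We write $e(G)$ and $\bar e(G)$ for the numbers of edges and nonedges of $G$, and $N(v)$ for the neighborhood of a vertex $v$. The complete graph, the star, and the path on $m$ vertices are $K_m$, $S_m$, and $P_m$. The complete $r$-partite graph with parts of size $t$ is $K_r(t)$.

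A *cluster graph* is a disjoint union of complete graphs, called its *clusters*. For two graphs on the same vertex set, $d(G,M)$ is the number of pairs that are adjacent in exactly one of them. The names of the following problems are those of [11].

**Problem $\mathbf A$.** For a graph $G$, minimize $d(G,M)$ over all cluster graphs $M$.

**Problem $\mathbf A^{1,p}$.** For a graph $G$, minimize $d(G,M)$ over the cluster graphs $M$ whose clusters have at most $p$ vertices.

Denote the optimal values by $\tau(G)$ and $\tau_p(G)$. A class $\mathcal C$ is *hereditary* if it is closed under taking induced subgraphs. The *price* $\rho_p(\mathcal C)$ is the least $\rho\ge1$ such that
$$\tau_p(G)\le\rho\,\tau(G)\qquad\text{for all }G\in\mathcal C .$$
If there is no such number, we put $\rho_p(\mathcal C)=\infty$. The price does not increase with $p$. We say that the constraint is *free on* $\mathcal C$ if $\rho_p(\mathcal C)=1$ for some $p$.

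Problem $\mathbf A$ is also known as Correlation Clustering [2] and Cluster Editing. The work on Problem $\mathbf A^{1,p}$ has mostly concerned approximation [11, 16]. In 2026, García-Soriano and Schohn [10] obtained the ratio $1.3865+\varepsilon$ for Problem $\mathbf A$, and Ma et al. [15] obtained $1.7537+\varepsilon$ for Problem $\mathbf A^{1,p}$. It is also shown in [15] that every cluster graph $M$ can be split into a feasible solution of Problem $\mathbf A^{1,p}$ of cost at most $2d(G,M)+\tau_p(G)$.

The results closest to our question are two sufficient conditions. The first is due to Fridman [8], as interpreted in [11], and the second to Cambus, Choo, Miikonen, and Uitto [5].

**Theorem 1** [5, 8, 11]. *If $G$ has no triangles then $\tau_2(G)=\tau(G)$. If $G$ has arboricity $\lambda\ge1$ then $\tau_{4\lambda-2}(G)=\tau(G)$.*

We are not aware of an earlier necessary and sufficient condition. Our proofs use the following published results.

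**(R1)** Ramsey's theorem (see [6]). A graph with at least $4^m$ vertices has a clique or an independent set of size $m$.

**(R2)** The Erdős–Stone theorem (see [9]). For fixed $r$ and $t$, an $n$-vertex graph with no subgraph $K_{r+1}(t)$ has at most $(1-1/r+o(1))\binom n2$ edges.

**(R3)** Let $\mathrm{ex}(n,H)$ be the largest number of edges in an $n$-vertex graph with no subgraph $H$. If $\chi(H)=3$ and a bipartite graph $L$ is obtained from $H$ by deleting an independent set, then
$$\mathrm{ex}(n,H)\le n^2/4+O(\mathrm{ex}(n,L)+n)$$
(Simonovits [17]; see also [1]). Here $\mathrm{ex}(n,L)=O(n)$ if $L$ is a forest, and $\mathrm{ex}(n,L)=O(n^{2-1/h})$ if $L$ has at most $h$ vertices (see [9]).

**(R4)** A graph that has no minor isomorphic to a forest $L$ has pathwidth at most $|V(L)|-2$ [3].

**(R5)** There is $\eta>0$ such that, for all large $p$, some cubic graph on $2p$ vertices has at least $\eta|X|$ edges leaving each vertex set $X$ with $|X|\le p$ [4].

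Only (R1) is needed in Sections 2 and 3.

## 2. INDIVISIBLE GRAPHS

Let $G=(V,E)$ and $X\subseteq V$. Denote by $w(X)=w_G(X)$ the number of edges minus the number of nonedges between $X$ and $V\setminus X$. If $M$ has the clusters $V_1,\dots,V_l$ then
$$d(G,M)=\bar e(G)+\frac12\sum_{i=1}^l w(V_i).\tag{1}$$
Splitting a cluster $U$ into $X$ and $U\setminus X$ changes the distance by $w_{G[U]}(X)$.

Call $G$ *indivisible* if $w(X)>0$ for every nonempty proper subset $X$ of $V$. The graphs satisfying the weaker inequality $w(X)\ge0$ are those with the most edges in their Seidel switching class. They were studied by Kozerenko [12], who described the triangle-free ones.

**Lemma 1.** (i) *If $G$ is indivisible then $\tau(G)=\bar e(G)$, and $\tau_p(G)>\tau(G)$ for $p<|V|$.*

(ii) *Let $\mathcal C$ be hereditary and $\rho\ge1$. If $\tau_p\le\rho\tau$ for all indivisible graphs of $\mathcal C$ with more than $p$ vertices, then $\rho_p(\mathcal C)\le\rho$.*

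*Proof.* Claim (i) follows from (1). For (ii), let $G\in\mathcal C$ and take an optimal solution of Problem $\mathbf A$ with the greatest number of clusters $V_1,\dots,V_l$. Every $G[V_i]$ is indivisible, since otherwise $V_i$ could be split at no cost. Let $c$ be the number of edges between the clusters. Since $\tau_p=\tau$ on graphs with at most $p$ vertices,
$$\tau_p(G)\le c+\sum_i\tau_p(G[V_i])\le c+\rho\sum_i\tau(G[V_i])\le\rho\,\tau(G).\qquad\square$$

**Lemma 2.** *Let $(A,B)$ be a partition of $V$ and $s=|A|-|B|$. For $X\subseteq V$ put $t=|X\cap A|-|X\cap B|$, and let $f(X)$ be the number of edges of $G[A]$ and $G[B]$ with exactly one end in $X$. Then*
$$w(X)\le t(t-s)+2f(X).$$
*Equality holds if all edges between $A$ and $B$ are present.*

*Proof.* Put $a=|A|$, $b=|B|$, $x=|X\cap A|$, and $y=|X\cap B|$. In the complete bipartite graph with parts $A$ and $B$,
$$w(X)=x(b-y)+y(a-x)-x(a-x)-y(b-y)=t(t-s).$$
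Adding the edges of $G[A]$ and $G[B]$ increases this by $2f(X)$. Deleting edges between $A$ and $B$ cannot increase it. $\square$

For a graph $F$ on $k$ vertices, let $J(F)$ be obtained by adding $k$ pairwise nonadjacent vertices and joining each of them to all vertices of $F$. For instance, $J(S_m)=K_{1,m-1,m}$.

**Lemma 3.** (i) *If $F$ is connected then $J(F)$ is indivisible.*

(ii) *Suppose that every partition of a $k$-vertex graph $F$ into sets of size at most $p$ has at least $b$ edges between different sets. If $J(F)\in\mathcal C$ then $\rho_p(\mathcal C)\ge1+2b/k^2$.*

*Proof.* Lemma 2 with $A=V(F)$ gives $w(X)=t^2+2f(X)$. If $F$ is connected and this vanishes, then $X\cap A$ is $\varnothing$ or $A$. Since also $t=0$, the set $X$ is $\varnothing$ or $V$. This proves (i).

Under the hypothesis of (ii), formula (1) gives $\tau_p(J(F))\ge\bar e(J(F))+2b$, whereas $\tau(J(F))\le\bar e(J(F))<k^2$. $\square$

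For a prescribed $p$, a loss is always visible on a small subgraph.

**Theorem 2.** *If $\tau_p(G)>\tau(G)$ then the same inequality holds for an induced subgraph of $G$ with at most $2p$ vertices.*

*Proof.* By Lemma 1(ii), applied to the class of induced subgraphs of $G$, we may assume that $G$ is indivisible and has more than $p$ vertices. Let $V_1,\dots,V_l$ be the clusters of an optimal solution of Problem $\mathbf A^{1,p}$. Since $w(V_1)>0$, there are more edges than nonedges between $V_1$ and some other cluster $V_j$. These two clusters form an optimal solution of Problem $\mathbf A^{1,p}$ on $G[V_1\cup V_j]$, and merging them decreases the distance. $\square$

Thus the largest hereditary class with $\rho_p=1$ is defined by finitely many forbidden induced subgraphs. For $p=2$ it is the class of triangle-free graphs.

## 3. THE CLASSES ON WHICH THE CONSTRAINT IS FREE

For $m\ge2$, let $\mathcal F_m$ be the class of graphs containing none of
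$$K_m,\qquad J(S_m),\qquad J(P_m)$$
as an induced subgraph. Put $D=2^{19m}$ and $p_m=D^{2m}=2^{38m^2}$.

### 3.1. The Structure of a Large Cluster

We first show that a large graph of $\mathcal F_m$ with high degrees is very close to a complete bipartite graph. The argument is in the spirit of the stability method [17]. The next lemma is a standard use of dependent random choice [7] (compare [14]), included with its proof for the sake of the constant.

**Lemma 4.** *A graph without $K_m$ that has $n\ge D$ vertices and at least $n^2/2^9$ edges contains an induced $K_{m,m}$.*

*Proof.* Choose $2m$ vertices uniformly and independently, and let $U$ be their common neighborhood. The average degree is at least $n/2^8$. By convexity, the expectation of $|U|$ is at least $2^{-16m}n\ge8^m$.

Call an $m$-set *bad* if it has fewer than $4^m$ common neighbors. The expected number of bad subsets of $U$ is at most $n^m(4^m/n)^{2m}\le1$. Delete a vertex from each of them. For some choice, we are left with at least $8^m-1\ge4^m$ vertices and no bad subsets. By (R1), they include an independent $m$-set, and its common neighborhood includes another one. $\square$

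Given an $n$-vertex graph with all degrees at least $n/2$, we divide its vertices into two *sides* as follows.

**Rule 1.** Take a set $A_0$ of $\lceil n/2\rceil$ neighbors of an arbitrary vertex. Let $A$ consist of all vertices with fewer than $n/10$ neighbors in $A_0$, and let $B=V\setminus A$.

**Lemma 5.** *Let $G$ have $n>p_m$ vertices, all of degree at least $n/2$. Suppose that $G$ has no $K_m$ and no induced $J(S_m)$. Then*

(i) *each vertex has fewer than $D$ neighbors on its own side;*

(ii) *both $|A|$ and $|B|$ lie strictly between $n/2-D$ and $n/2+D$;*

(iii) *any $m$ or fewer vertices of one side have at least $4^m$ common neighbors on the other side.*

*Proof.* An induced $K_{m,m}$ in a neighborhood would yield an induced $J(S_m)$. Hence, by Lemma 4,
$$e(G[U])<|U|^2/2^9\qquad\text{whenever }U\subseteq N(u)\text{ for some }u\text{ and }|U|\ge D.\tag{2}$$

Put $B_0=V\setminus A_0$, so that $|B_0|\le n/2$. By the degree condition, a vertex of $A_0$ has no more nonneighbors in $B_0$ than it has neighbors in $A_0$. So the number of nonedges between $A_0$ and $B_0$ is at most $2e(G[A_0])<n^2/2^8$.

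If a vertex $u$ had at least $n/10$ neighbors in both $A_0$ and $B_0$, then $N(u)$ would span more than $n^2/100-n^2/2^8>n^2/2^9$ edges, contrary to (2). Therefore, each vertex of $B$ has fewer than $n/10$ neighbors in $B_0$, and so more than $2n/5$ in $A_0$. Each vertex of $A$ has more than $2n/5$ neighbors in $B_0$. It follows that two vertices of the same side have at least $4n/5-(n+1)/2\ge n/4$ common neighbors.

Suppose that $u$ has a set $U$ of $D$ neighbors on its own side. Each vertex of $U$ has at least $n/4-D\ge n/8$ neighbors in $N(u)\setminus U$. Let $W$ consist of the $D$ vertices of $N(u)\setminus U$ with the most neighbors in $U$. The number of edges between $U$ and $W$ is at least
$$\frac Dn\cdot\frac{Dn}8=\frac{|U\cup W|^2}{32}.$$
This contradicts (2) and proves (i).

By (i), each vertex has more than $n/2-D$ neighbors on the other side, which gives (ii). Consequently, each vertex has fewer than $2D$ nonneighbors on the other side. Now (iii) follows from $n/2-(2m+1)D\ge4^m$. $\square$

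We also need a classical consequence of the pigeonhole principle (compare [13]).

**Lemma 6.** *Any two sequences of $k$ integers from $\{1,\dots,k\}$ have nonempty segments with equal sums.*

*Proof.* Let $0=\alpha_0<\dots<\alpha_k$ and $0=\beta_0<\dots<\beta_k$ be the partial sums, named so that $\alpha_k\le\beta_k$. For $0\le i\le k$, let $j(i)$ be the least index with $\beta_{j(i)}\ge\alpha_i$. The $k+1$ differences $\beta_{j(i)}-\alpha_i$ lie in $\{0,\dots,k-1\}$, so they coincide for some $i<i'$. Then $\beta_{j(i')}-\beta_{j(i)}=\alpha_{i'}-\alpha_i>0$. $\square$

### 3.2. The Splitting Algorithm and the Criterion

**Algorithm Split:**

**Input:** a graph $G\in\mathcal F_m$ with $n>p_m$ vertices.

**Step 1.** If some vertex $v$ has degree less than $n/2$, return $X=\{v\}$.

**Step 2.** Build $A$ and $B$ by Rule 1. Put $k=D^{m-1}$, and choose $k$ connected components in each of $G[A]$ and $G[B]$.

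**Step 3.** Apply Lemma 6 to the two sequences of sizes of these components. Return the union $X$ of the components in the two segments found.

**End.**

**Lemma 7.** *Algorithm Split is well defined and returns a nonempty proper subset $X$ with $w(X)\le0$.*

*Proof.* At Step 1 we have $w(\{v\})=2\deg v-(n-1)\le0$. If the algorithm passes this step then Lemma 5 applies.

Suppose that one side contains an induced $P_m$. By Lemma 5(iii) and (R1), the common neighbors of its vertices include an independent $m$-set. This gives an induced $J(P_m)$, which is impossible.

Hence each component of $G[A]$ or $G[B]$ has diameter at most $m-2$. By Lemma 5(i), it has at most $1+D+\dots+D^{m-2}\le k$ vertices. Each side has more than $n/2-D>k^2$ vertices, and thus more than $k$ components. So Steps 2 and 3 can be performed, and $X\ne V$. Finally, $t=0$ and $f(X)=0$, whence $w(X)\le0$ by Lemma 2. $\square$

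**Theorem 3.** *Given $G\in\mathcal F_m$ and a cluster graph $M$ on the same vertices, one can find in polynomial time a cluster graph $M'$ with clusters of size at most $p_m$ and $d(G,M')\le d(G,M)$.*

*Proof.* While some cluster $U$ has more than $p_m$ vertices, apply Algorithm Split to $G[U]$ and replace $U$ by $X$ and $U\setminus X$. By Lemma 7, the distance does not increase. There are fewer than $|V|$ splittings. $\square$

In particular, on $\mathcal F_m$ every approximation guarantee for Problem $\mathbf A$ carries over to Problem $\mathbf A^{1,p}$ with $p\ge p_m$. We can now answer the first part of the question.

**Theorem 4.** *The constraint on cluster sizes is free on a hereditary class $\mathcal C$ if and only if, for some $m\ge2$, the class contains none of $K_m$, $J(S_m)$, and $J(P_m)$. In that case $\tau_p(G)=\tau(G)$ for all $G\in\mathcal C$ and all $p\ge2^{38m^2}$.*

*Proof.* If $\mathcal C$ omits the three graphs then $\mathcal C\subseteq\mathcal F_m$, and Theorem 3 applies. Conversely, let $\rho_p(\mathcal C)=1$ and $m=p+1$. The graph $K_m$ is clearly indivisible, and so are the other two by Lemma 3(i). By Lemma 1(i), none of them belongs to $\mathcal C$. $\square$

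**Corollary.** *Every indivisible graph with more than $2^{38m^2}$ vertices contains an induced $K_m$, $J(S_m)$, or $J(P_m)$.*

This parallels the well-known fact that a large connected graph contains an induced $K_m$, $S_m$, or $P_m$ (see [6, Sec. 9.4]). The exponent in Theorem 4 is optimal up to a constant factor:

**Remark 1.** Let $m\ge6$ and $j=\lfloor(m-2)/4\rfloor$. Then $\mathcal F_m$ contains an indivisible graph with more than $2^{j^2}$ vertices. Hence the least $p$ with $\rho_p(\mathcal F_m)=1$ is $2^{\Theta(m^2)}$.

Indeed, put $q=2^j$ and $k=2j+1$. In a uniformly random graph on $q$ vertices, the expected number of $k$-sets inducing a complete graph, an edgeless graph, or a path is
$$\binom qk\Bigl(2+\frac{k!}2\Bigr)2^{-kj}\le\frac2{k!}+\frac12<1 .$$
Let $Q$ be a $q$-vertex graph without such sets. Take the complete $q$-ary rooted tree of height $j$, and place a copy of $Q$ on the children of each internal vertex. The resulting graph $F$ is connected and has more than $2^{j^2}$ vertices. By Lemma 3(i), it remains to check that $J(F)\in\mathcal F_m$.

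A clique of $F$ consists of siblings and possibly their parent. Hence the cliques of $J(F)$ have at most $2j+2<m$ vertices.

An independent set in the neighborhood of a vertex of $F$ has at most $2j$ elements among its children, and at most $2j$ among its siblings and parent. Since $4j<m-1$, there is no induced $S_m$ in $F$.

An induced path of $F$ that steps from a parent to a child must keep descending, because the siblings of the child are adjacent to the parent. The same holds for the reversed path. So an induced path ascends, moves within one copy of $Q$, and descends. It has at most $j+2j+j<m$ vertices, and there is no induced $P_m$ in $F$.

Finally, suppose that $J(F)$ contains an induced $J(T)$, where $T$ is $S_m$ or $P_m$. This copy does not lie in $F$, so it has a vertex outside $F$. The neighborhood of that vertex lies in $F$. But in $J(T)$ every neighborhood contains an induced $T$ or an induced $S_m$, a contradiction.

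## 4. THE PRICE ON THE REMAINING CLASSES

### 4.1. The Case of an Arbitrary Hereditary Class

If $\mathcal C$ contains all complete graphs then $\rho_p(\mathcal C)=\infty$ for every $p$, because $\tau(K_{p+1})=0<\tau_p(K_{p+1})$. For the other classes we have the following.

**Theorem 5.** *Let $\mathcal C$ be a hereditary class that omits some complete graph. Let $r\ge2$ be the least integer such that $K_{r+1}(t)\notin\mathcal C$ for some $t$. Then*
$$\lim_{p\to\infty}\rho_p(\mathcal C)=r-1 .$$
*Moreover, either the constraint is free on $\mathcal C$, or $\rho_p(\mathcal C)\ge1+2/(p+1)^2$ for every $p$.*

*Proof.* Choose $t$ so that $\mathcal C$ omits both $K_t$ and $K_{r+1}(t)$. No graph of $\mathcal C$ has a subgraph $K_{r+1}(4^t)$, since (R1) applied to its parts would give an induced $K_{r+1}(t)$. Let $G\in\mathcal C$ be indivisible with $n>p$ vertices. The partition into single vertices and Lemma 1(i) show that
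$$\frac{\tau_p(G)}{\tau(G)}\le\frac{e(G)}{\bar e(G)} .\tag{3}$$
By (R2), the right-hand side is at most $r-1+o(1)$ as $p\to\infty$. Lemma 1(ii) gives the upper bound on the limit.

The lower bound is trivial for $r=2$. For $r\ge3$, the class contains $G=K_r(t)$ for all $t$, and
$$\tau(G)\le r\binom t2,\qquad \tau_p(G)\ge\binom r2t^2-\frac{rt(p-1)}2 .$$
Letting $t\to\infty$, we get $\rho_p(\mathcal C)\ge r-1$.

If the constraint is not free then, by Theorem 4, the class contains $K_{p+1}$, $J(S_{p+1})$, or $J(P_{p+1})$. In the first case $\rho_p(\mathcal C)=\infty$. In the other two, apply Lemma 3(ii) with $b=1$. $\square$

### 4.2. The Case of One Forbidden Subgraph

Fix a graph $H$ with $h\ge2$ vertices. Let $\mathcal C_H$ be the class of graphs that have no subgraph isomorphic to $H$, induced or not. The implied constants below depend only on $H$.

A *remainder* of $H$ is a graph obtained from $H$ by deleting an independent set. For $\chi(H)=3$ this is essentially the decomposition family of Simonovits (see [1, 17]). A copy of $H$ in $J(F)$ meets the added vertices in an independent set. Therefore,
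$$J(F)\in\mathcal C_H\quad\text{if no remainder of }H\text{ is a subgraph of }F.\tag{4}$$

Consider four conditions on $H$:

- **(S)** some remainder is a subgraph of a star;
- **(P)** some remainder is a subgraph of a path;
- **(T)** some remainder is a forest with at most three leaves in each component;
- **(F)** some remainder is a forest.

Clearly, (P) implies (T), each of (S) and (T) implies (F), and (F) implies $\chi(H)\le3$. A bipartite graph satisfies all four.

**Lemma 8.** *If $H$ satisfies* (S) *and* (T) *then $\rho_p(\mathcal C_H)\le1+O(p^{-2})$.*

*Proof.* Put $m=h$ and let $p\ge p_m$. Take an indivisible $G\in\mathcal C_H$ with $n>p$ vertices. Its degrees are at least $n/2$, since $w(\{v\})>0$ for each $v$. The graph $H$ is a subgraph of $K_m$ and, by (S), of $J(S_m)$. So Lemma 5 applies. Name the sides so that $s=|A|-|B|\ge0$. Then $s<2D\le p$.

Let $L$ be a remainder as in (T). By Lemma 5(iii), a copy of $L$ in one side would extend to a copy of $H$, so neither side contains $L$. Neither side has $L$ as a minor either. Indeed, the degrees of $L$ are at most 3, so a minor $L$ yields a subdivision of $L$, and each subdivision of this forest contains $L$. By (R4), each side has a path decomposition with bags of size at most $h$.

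Order each side by the first bag containing a vertex. Consider a proper initial segment, and let $v$ be the next vertex. Each vertex of the segment that has a neighbor in the rest of the side belongs to the first bag containing $v$. Hence, within its side, at most $hD$ edges leave an initial segment, and at most $2hD$ edges leave an interval.

Cut $B$ into consecutive intervals of size $\lfloor p/2\rfloor$, the last possibly shorter. Cut the first $|B|$ vertices of $A$ in the same way, and unite the corresponding intervals into clusters. If $s>0$, the last $s$ vertices of $A$ form one more cluster. We obtain $O(n/p)$ clusters of size at most $p$.

Each cluster $X$ has $t\in\{0,s\}$ and $f(X)\le4hD$, so $w(X)\le8hD$ by Lemma 2. By (1), $\tau_p(G)-\tau(G)=O(n/p)$. On the other hand,
$$\tau(G)=\bar e(G)\ge\binom{|A|}2+\binom{|B|}2-\frac{nD}2\ge\frac{n^2}5 .$$
Thus $\tau_p(G)/\tau(G)\le1+O(1/(np))$. Since $n>p$, Lemma 1(ii) finishes the proof. $\square$

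**Lemma 9.** *If $H$ violates* (S) *or* (T) *then $\rho_p(\mathcal C_H)\ge1+\Omega(p^{-1})$. If $H$ violates* (F) *then $\rho_p(\mathcal C_H)\ge1+\Omega(p^{-1+1/h})$.*

*Proof.* In each case we exhibit a graph $F$ on $k=O(p)$ vertices that contains no remainder of $H$. Then we apply (4) and Lemma 3(ii).

*Case* 1: (S) fails. Take $F=S_{2p}$. At least $p$ leaves are separated from the center, so $b=p$ is admissible.

*Case* 2: (T) fails. Take the cubic graph of (R5) and replace each edge by a path with $h$ edges. In the resulting graph $F$, every subgraph on at most $h$ vertices is a forest with at most three leaves in each component. A partition of $F$ into sets of size at most $p$ separates the ends of at least $\eta p$ edges of the cubic graph. It cuts each of the corresponding paths, so $b=\eta p$ is admissible.

*Case* 3: (F) fails, and so each remainder has a cycle of length at most $h$. Take a random graph on $k=4p$ vertices with edge probability $\pi=k^{-1+1/h}$. The expected number of cycles of length at most $h$ does not exceed $h(k\pi)^h=hk$. So with probability at least $1/2$ there are at most $2hk$ of them.

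A cut with at least $p$ vertices on both sides separates at least $3p^2$ pairs. By the Chernoff bound, it has fewer than $p^2\pi$ edges with probability $e^{-\Omega(p^2\pi)}=o(2^{-k})$. For large $p$, choose a graph with at most $2hk$ short cycles and with no such sparse cut. Delete an edge from each short cycle to obtain $F$.

In a partition into sets of size at most $p$, some union of the sets has between $p$ and $2p$ vertices. Hence $b=p^2\pi-2hk=\Omega(p^{1+1/h})$ is admissible. $\square$

**Theorem 6.** *Each graph $H$ falls into exactly one of the following cases, and $\rho_p=\rho_p(\mathcal C_H)$ behaves as indicated when $p\to\infty$.*

| Case | Conditions on $H$ | Price |
|---|---|---|
| (a) | (S) and (P) | $\rho_p=1$ for $p\ge2^{38h^2}$ |
| (b) | (S) and (T), but not (P) | $\rho_p=1+\Theta(p^{-2})$ |
| (c) | (F), but not both (S) and (T) | $\rho_p=1+\Theta(p^{-1})$ |
| (d) | $\chi(H)=3$, but not (F) | $1+\Omega(p^{-1+1/h})\le\rho_p\le1+O(p^{-1/h})$ |
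| (e) | $\chi(H)\ge4$ | $\rho_p\to\chi(H)-2$ |

*Proof.* The implications between the four conditions show that the cases are disjoint and exhaustive.

In case (a), $H$ is a subgraph of each of $K_h$, $J(S_h)$, and $J(P_h)$, and Theorem 4 applies.

In case (b), the upper bound is Lemma 8. By (4), $J(P_{p+1})\in\mathcal C_H$, and Lemma 3(ii) with $b=1$ gives the lower bound.

In cases (c) and (d), the lower bounds come from Lemma 9. In both cases $\chi(H)=3$. By (R3), an $n$-vertex graph of $\mathcal C_H$ has at most $n^2/4+O(n^\alpha)$ edges, where $\alpha=1$ in case (c) and $\alpha=2-1/h$ in case (d). The right-hand side of (3) is then at most $1+O(n^{\alpha-2})$. Lemma 1(ii) gives $\rho_p\le1+O(p^{\alpha-2})$.

Case (e) is Theorem 5 with $r=\chi(H)-1$. $\square$

Four of the five cases already occur among wheels. Let $H$ consist of a cycle of length $k$ and a vertex adjacent to the whole cycle. For even $k$, the star with $k/2$ leaves is a remainder, and each remainder either contains this star or is the cycle. Hence the constraint is free for $k=4$. Its price is $1+\Theta(p^{-2})$ for $k=6$ and $1+\Theta(p^{-1})$ for even $k\ge8$. For odd $k$ the price tends to 2.

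We do not determine the exact order in case (d) in general. It follows, however, whenever the exponent in the corresponding Turán problem is known:

**Remark 2.** If $\mathrm{ex}(n,H)=n^2/4+\Theta(n^\alpha)$ with $1<\alpha<2$, then $\rho_p(\mathcal C_H)=1+\Theta(p^{\alpha-2})$.

The upper bound follows from (3) as above. For the lower bound, note that a cluster graph $M$ with clusters $V_i$ satisfies
$$d(G,M)=e(G)-\sum_i\Bigl(2e(G[V_i])-\binom{|V_i|}2\Bigr).$$
Let $G\in\mathcal C_H$ have $n=Kp$ vertices and $\mathrm{ex}(n,H)$ edges. Then $\tau(G)\le e(G)-c_1n^\alpha$ and $\tau_p(G)\ge e(G)-c_2np^{\alpha-1}$, where $c_1,c_2>0$ depend only on $H$. For a large constant $K$ we get $\tau_p(G)-\tau(G)=\Omega(p^\alpha)$, while $\tau(G)=O(p^2)$.

For example, the octahedron $K_{2,2,2}$ has $\alpha=3/2$ by a theorem of Erdős and Simonovits (see [9, Theorem 2.6]). So on the graphs without an octahedron the price is $1+\Theta(p^{-1/2})$.
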